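\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{remark}
\newtheorem{rmk}[prop]{Remark}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\point}{\,\cdot\,}
\newcommand{\wh}{\widehat}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Da}{\mathcal{D}}
\newcommand{\Ea}{\mathcal{E}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Cl}{\underline{\mathtt{C}}}
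\newcommand{\Cu}{\overline{\mathtt{C}}}

\begin{document}

\begin{center}
{\Large \textbf{A Sharp Talagrand Inequality for Bridges Between Mixtures}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The stability of bridges between mixture distributions under perturbations of the components is studied. For well conditioned Gaussian components, Del Moral, Jasra and Zhao bounded the $2$-Wasserstein error of the plug-in bridge, with a constant that diverges when the reference noise vanishes. We prove that the squared error is at most $2\Cu$ times the sum of the relative entropies of the two estimated labelled marginals with respect to the exact ones, provided that the exact components are strongly log-concave with curvature at least $1/\Cu$. The estimated components, the label coupling, the linear Gaussian reference transition and the dimension are arbitrary. The constant is that of Talagrand's inequality for the marginals alone, and it is attained. The main tool is a transport-entropy inequality for the transitions of Schr\"odinger bridges with an arbitrary source. For Gaussian components, the earlier bound follows with explicit constants that involve neither the reference transition nor any moment of the estimates. With $N$ samples in dimension $d$, we obtain the rate $d^2/N$ for empirical Gaussian bridges, uniformly in the reference and with no lower bound on the covariances. We also show that the term of order $N^{-1/2}$ caused by unknown mixture weights disappears once the labels are integrated out.
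\end{abstract}

\section{Introduction}

\subsection{Literature review}

Schr\"odinger bridges provide a canonical way of moving a sample from one probability measure to another; see \cite{leonard,nutz} for introductions. They are explicit for Gaussian marginals \cite{adm}, but in general not for mixtures. A tractable substitute is to couple the labels of two mixtures and to bridge each pair of components separately. This idea appears in \cite{chen,delon} for optimal transport and in \cite{djz,ganguly,rapak} for Schr\"odinger bridges.

The effect of estimating the components was analyzed by Del Moral, Jasra and Zhao \cite{djz}. Their main stability result, \cite[Theorem 5.5]{djz}, is recalled in (\ref{old}) below. It concerns Gaussian components whose covariance matrices are bounded above and below, and it is proved by perturbing a Riccati fixed point. The resulting constant blows up as the noise of the reference transition tends to zero.

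There is also a large literature on the stability of a single Schr\"odinger bridge. The Wasserstein estimates of \cite{ddd,en} cover general costs, and deteriorate as the regularization vanishes. Chiarini, Conforti, Greco and Tamanini \cite{ccgt} and Del Moral \cite{dm1,dm2} bound the relative entropy between two bridges with a common marginal. For marginals with curvature at least $1/\Cu$, their results control the squared Wasserstein distance between the bridge transitions by $2\Cu\,(1+\Cu^2\Vert\chi\Vert_2^2)$ times the relative entropy of the targets, where the matrix $\chi$ is the inverse noise parameter defined below. Divol, Niles-Weed and Pooladian \cite{dnp} bound the distance between the conditional means by the Wasserstein distance between the targets. Combined with \cite{cp}, their constant does not depend on the noise level when the noise is isotropic and both log-densities satisfy two-sided Hessian bounds. Kato and Wang \cite{kw} perturb both marginals and compare the conditional mean with a bi-Lipschitz Brenier map, up to an additive regularization term. Unlike ours, the bounds in terms of Wasserstein distances apply to discrete estimates. On the other hand, all of these constants depend on the noise level or on two-sided regularity bounds.

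The present article starts from Talagrand's transport-entropy inequality \cite{talagrand,ov}. Kolesnikov \cite{koles} strengthened it by replacing the Wasserstein distance with the $L^2$ distance between two Brenier maps having a common source. This reflects the convexity of the entropy along generalized geodesics; see \cite[Chapter 9]{ags} and \cite[Lemma 2.2]{gmw}, and see \cite{cep} for an analogue for the Kim--Milman map. Kolesnikov's inequality is the closest antecedent of our work. We show that it has a counterpart for Schr\"odinger bridges at every noise level, with the same constant. One ingredient is the joint convexity of log-partition functions, which has been used in entropic transport, together with the Pr\'ekopa--Leindler inequality, in \cite{delalande,fgp}.

\subsection{Description of the models}

We work with the construction of \cite{djz}. Let $p$ and $q$ be mixtures on $\RR^d$, with components $P(u,\point)$ and $Q(v,\point)$ and mixing distributions $\imath(du)$ and $\jmath(dv)$. The joint laws of a label and a state are denoted by $\PP$ and $\QQ$. The mixture bridge $\PP\times\MM$ draws $(u,v)$ from a coupling $\pi$ of $\imath$ and $\jmath$, and then draws $(x,y)$ from the Schr\"odinger bridge between $P(u,\point)$ and $Q(v,\point)$; see (\ref{def-mix}). The law of $(x,y)$ alone is a bridge $p\times M$ from $p$ to $q$. The reference transition sends $x$ to a Gaussian variable with mean $\alpha+\beta x$ and covariance $\tau$. It affects the bridges only through the matrix
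$$
\chi:=\tau^{-1}\beta .
$$
A hat marks the objects obtained when the components are replaced by estimates.

\subsection{Statement of some main results}

Suppose that the components are Gaussian, with means $m_u,n_v$ and covariances $\sigma_u,\varsigma_v$ whose spectra lie in $[\Cl,\Cu]$. Let $\Delta_{m,k}$, $\Delta_{n,k}$, $\Delta_{\sigma,k}$ and $\Delta_{\varsigma,k}$ be the averages over the labels of the $k$-th powers of the estimation errors, in Euclidean or spectral norm. For $\pi=\imath\otimes\jmath$, \cite[Theorem 5.5]{djz} states that
\begin{equation}\label{old}
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2\leq
Cd\left[\Delta_{m,2}+\Delta_{n,2}+\Delta_{\sigma,2}
+\mathtt{B}\left(\Delta_{\varsigma,2}+\Delta_{\sigma,2}+\Delta_{\sigma,4}^{1/2}+\Delta_{\varsigma,4}^{1/2}\right)\right].
\end{equation}
Here $\Da_2$ is the $2$-Wasserstein distance, $C$ depends on $(\Cl,\Cu,\chi)$, and $\mathtt{B}\geq1$ is built from moments of the estimated covariances.

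Our main result, Theorem~\ref{theo-main}, is the inequality
$$
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2\leq 2\,\Cu\left(\Ha(\wh\PP|\PP)+\Ha(\wh\QQ|\QQ)\right),
$$
where $\Ha$ is the relative entropy. It holds for every $d$, $\chi$ and $\pi$. The exact components need only be strongly log-concave with curvature at least $1/\Cu$, and the estimated components need only have second moments. Equality can occur for every $d$, $\chi$ and $\pi$. In the Gaussian setting of (\ref{old}), Theorem~\ref{theo-gauss} gives
\begin{equation}\label{new}
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2\leq
\Delta_{m,2}+\Delta_{n,2}+6d~\Cu\,\Cl^{-2}\left(\Delta_{\sigma,2}+\Delta_{\varsigma,2}\right).
\end{equation}
This implies (\ref{old}). It removes the dependence on $\chi$, the factor $\mathtt{B}$, the fourth moments, and the factor $d$ on the means. The parameter $\Cl$ is not needed either when the covariance errors are measured in relative terms.

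Two further results show that these statements are sharp. By Proposition~\ref{prop-sharp}, every perturbation of a Gaussian covariance saturates the entropy bound in the worst case, and no bound in terms of Wasserstein or Frobenius errors can be uniform in both $d$ and $\chi$. By Proposition~\ref{prop-converse}, the underlying inequality for transitions forces strong log-concavity.

For Gaussian marginals estimated by sample moments, Corollary~\ref{cor-sample} bounds the expected squared error by $4(\Vert\sigma\Vert_2+\Vert\varsigma\Vert_2)\,d^2/N$, simultaneously for all $\chi$. For mixtures fitted by the Expectation-Maximization (EM) algorithm, \cite[Corollary 6.1]{djz} gives the rate $(d\log N/N)^{1/2}+d^2\log N/N$. Corollary~\ref{cor-em} makes this rate uniform in $\chi$. It also gives the faster rate $d^2\log N/N$ for the bridge $p\times M$, with a constant that depends on the overlap of the component bridges.

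\subsection{Organisation of the article}

Section~\ref{sec:pre} fixes the notation and lists the known results that we use. Section~\ref{sec:single} proves the transport inequalities for a single bridge. Section~\ref{sec:mix} contains the stability theorems for mixtures and discusses their optimality. The statistical consequences are drawn in Section~\ref{sec:rates}. Three auxiliary proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We write $\Sa_d^+$ and $\Sa_d^0$ for the positive definite and the positive semi-definite $d\times d$ matrices, and $w'$ for the transpose of $w$. The Euclidean and spectral norms are $\Vert\point\Vert_2$, and the Frobenius norm is $\Vert\point\Vert_F$. The Gaussian law with mean $m$ and covariance $\sigma$ is $\nu_{m,\sigma}$. The set of probability measures on $\RR^d$ with a finite second moment is $\Pa_2$, and $\Ca(\mu,\nu)$ is the set of couplings of $\mu$ and $\nu$. We put $\Ha(\eta|\nu)=\int\log(d\eta/d\nu)\,d\eta$ if $\eta\ll\nu$, and $\Ha(\eta|\nu)=\infty$ otherwise.

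For $\sigma\in\Sa_d^+$, let $\Vert x\Vert_\sigma:=\Vert\sigma^{-1/2}x\Vert_2$, so that
\begin{equation}\label{norms}
\Vert x\Vert_2^2\leq\Vert\sigma\Vert_2~\Vert x\Vert_\sigma^2 .
\end{equation}
The $2$-Wasserstein distance associated with $\Vert\point\Vert_\sigma$ is denoted by $\Da_\sigma$. On a product of metric spaces, $\Da_2$ refers to the metric whose square is the sum of the squared coordinate distances. Optimal couplings of measurable families of laws are always chosen measurably, as permitted by \cite[Corollary 5.22]{villani}.

A probability measure is called \emph{$\sigma$-log-concave} if it has a density $\exp(-\Vert x\Vert_\sigma^2/2-W(x))$, with $W:\RR^d\to\RR\cup\{\infty\}$ convex and lower semicontinuous. Such a measure belongs to $\Pa_2$. Examples are $\nu_{m,\sigma}$, its normalized restrictions to convex bodies, and the densities $e^{-U}$ with $\nabla^2U\geq\sigma^{-1}$.

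\subsection{Schr\"odinger bridges}

Let $\mu,\nu\in\Pa_2$ and $\chi\in\RR^{d\times d}$. The functional
\begin{equation}\label{def-sb}
\Gamma\in\Ca(\mu,\nu)\longmapsto\Ha(\Gamma|\mu\otimes\nu)-\int\Gamma(d(x,y))~y'\chi x
\end{equation}
has a unique minimizer $\Pi_\chi(\mu,\nu)$, and there are real-valued potentials $f\in L^1(\mu)$ and $g\in L^1(\nu)$ such that
\begin{equation}\label{potentials}
\Pi_\chi(\mu,\nu)(d(x,y))=e^{y'\chi x-f(x)-g(y)}~\mu(dx)\,\nu(dy).
\end{equation}
This is \cite[Theorem 4.2]{nutz} for the integrable cost $\Vert y-\chi x\Vert_2^2/2$. If $\chi=\tau^{-1}\beta$ and $\nu$ has finite differential entropy, then (\ref{def-sb}) differs by a constant from the relative entropy of $\Gamma$ with respect to $\mu(dx)\,\nu_{\alpha+\beta x,\tau}(dy)$. So $\Pi_\chi(\mu,\nu)$ is the Schr\"odinger bridge used in \cite{djz}. It depends $\Da_2$-continuously, hence measurably, on $(\mu,\nu)$; see \cite{en}.

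Two invariances can be read from (\ref{def-sb}). Exchanging the coordinates turns $\Pi_\chi(\mu,\nu)$ into $\Pi_{\chi'}(\nu,\mu)$, and translating the marginals translates the bridge.

\subsection{Preliminary estimates}

We use two classical inequalities. The first is the displacement convexity of the entropy; see \cite{mccann} or \cite[Section 9.3]{ags}, after the change of variables $y\mapsto\varsigma^{-1/2}y$. Let $\nu$ be $\varsigma$-log-concave and let $b_0,b_1\in\Pa_2$ have finite entropy relative to $\nu$. If $(Y_0,Y_1)$ is a $\Da_\varsigma$-optimal coupling of $b_0$ and $b_1$, and $b_s$ is the law of $(1-s)Y_0+sY_1$ for $s\in[0,1]$, then
\begin{equation}\label{convexity}
\Ha(b_s|\nu)\leq(1-s)\,\Ha(b_0|\nu)+s\,\Ha(b_1|\nu)-\frac{s(1-s)}{2}~\Da_\varsigma(b_0,b_1)^2 .
\end{equation}
The second is the Gibbs variational inequality. If $\Ha(b|\nu)<\infty$ and $\Phi:\RR^d\to[-\infty,\infty)$ has a $b$-integrable negative part, then
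\begin{equation}\label{gibbs}
\int\Phi\,db-\Ha(b|\nu)\leq\log\int e^{\Phi}\,d\nu .
\end{equation}

\section{Transport Inequalities for Schr\"odinger Bridges}\label{sec:single}

This section deals with one pair of components. We first compare the transitions of two bridges (Theorem~\ref{theo-kernel}), and then couple the bridges themselves (Theorem~\ref{theo-coupling}).

\subsection{Bridge transitions}

In the next statement, only one of the four marginals is assumed to be log-concave.

\begin{theo}\label{theo-kernel}
Let $\nu$ be $\varsigma$-log-concave, and let $\mu,\wh\mu,\wh\nu\in\Pa_2$ be such that $\Ha(\wh\mu|\mu)$ and $\Ha(\wh\nu|\nu)$ are finite. For any $\chi\in\RR^{d\times d}$, let $\BB(x,dy)$ and $\wh\BB(x,dy)$ be the conditional laws of $y$ given $x$ under $\Pi_\chi(\mu,\nu)$ and $\Pi_\chi(\wh\mu,\wh\nu)$. Then
\begin{equation}\label{kernel}
\int\wh\mu(dx)~\Da_\varsigma\big(\wh\BB(x,\point),\BB(x,\point)\big)^2
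\leq2\left(\Ha(\wh\mu|\mu)^{1/2}+\Ha(\wh\nu|\nu)^{1/2}\right)^2 .
\end{equation}
In particular, when $\wh\mu=\mu$,
\begin{equation}\label{kernel-one}
\int\mu(dx)~\Da_\varsigma\big(\wh\BB(x,\point),\BB(x,\point)\big)^2\leq2\,\Ha(\wh\nu|\nu).
\end{equation}
\end{theo}

\begin{proof}
The idea is to interpolate the source potentials linearly, and the transitions along Wasserstein geodesics. Let $(f,g)$ and $(\wh f,\wh g)$ be the potentials (\ref{potentials}) of the two bridges, and set
$$
h:=\log\frac{d\wh\mu}{d\mu}\in L^1(\wh\mu)
\quad\text{and}\quad
\ell:=\log\frac{d\wh\nu}{d\nu}\in L^1(\wh\nu).
$$

\emph{Interpolation of the potentials.} For $s\in[0,1]$ define
$$
\varphi_s:=(1-s)(f+h)+s\,\wh f
\quad\text{and}\quad
\psi_s(y):=\log\int\wh\mu(dx)~e^{y'\chi x-\varphi_s(x)}\in(-\infty,\infty].
$$
The function $\varphi_s$ is finite $\wh\mu$-almost everywhere. The two bridges have second marginals $\nu$ and $\wh\nu$, and $e^{-h}\wh\mu\leq\mu$. Therefore
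\begin{equation}\label{ends}
\psi_0\leq g\quad\nu\text{-a.e.}
\qquad\text{and}\qquad
\psi_1=\wh g\quad\wh\nu\text{-a.e.}
\end{equation}
Fix $s\in(0,1)$. The exponent $y'\chi x-\varphi_s(x)$ is affine in the pair $(s,y)$. By H\"older's inequality, for all $y_0,y_1\in\RR^d$,
\begin{equation}\label{holder}
\psi_s\big((1-s)y_0+sy_1\big)\leq(1-s)\,\psi_0(y_0)+s\,\psi_1(y_1).
\end{equation}
We also introduce
$$
\Phi_s(x,y):=y'\chi x-\varphi_s(x)-\psi_s(y)
\quad\text{and}\quad
Z_s(x):=\int\nu(dy)~e^{\Phi_s(x,y)}.
$$
Integrating first in $x$, Tonelli's theorem gives
\begin{equation}\label{mass}
\int\wh\mu(dx)~Z_s(x)=\nu(\psi_s<\infty)\leq1 .
\end{equation}

\emph{Interpolation of the transitions.} Recall that $\wh\mu\ll\mu$, $\mu\BB=\nu$ and $\wh\mu\wh\BB=\wh\nu$. By Fubini's theorem, $\wh\mu$-almost every $x$ has the following properties. The number $h(x)$ is finite. The measures
\begin{align*}
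b_0(dy)&:=\BB(x,dy)=e^{y'\chi x-f(x)-g(y)}~\nu(dy),\\
b_1(dy)&:=\wh\BB(x,dy)=e^{y'\chi x-\wh f(x)-\wh g(y)+\ell(y)}~\nu(dy)
\end{align*}
belong to $\Pa_2$. Finally, $g\in L^1(b_0)$ and $\wh g,\ell\in L^1(b_1)$, so that $\Ha(b_0|\nu)$ and $\Ha(b_1|\nu)$ are finite.

Fix such an $x$. Let $(Y_0,Y_1)$ be a $\Da_\varsigma$-optimal coupling of $b_0$ and $b_1$, and let $b_s$ be the law of $Y_s:=(1-s)Y_0+sY_1$. Since $b_0\ll\nu$ and $b_1\ll\wh\nu$, it follows from (\ref{ends}) and (\ref{holder}) that, almost surely,
$$
\Phi_s(x,Y_s)\geq(1-s)\left(Y_0'\chi x-f(x)-g(Y_0)-h(x)\right)+s\left(Y_1'\chi x-\wh f(x)-\wh g(Y_1)\right).
$$
The right-hand side is integrable, and its expectation is
$$
(1-s)\big(\Ha(b_0|\nu)-h(x)\big)+s\Big(\Ha(b_1|\nu)-\int\ell\,db_1\Big).
$$
We apply (\ref{gibbs}) to $b_s$ and $\Phi_s(x,\point)$, and then use (\ref{convexity}). The entropies of $b_0$ and $b_1$ cancel, and we are left with
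\begin{align*}
Z_s(x)-1\geq\log Z_s(x)&\geq\EE[\Phi_s(x,Y_s)]-\Ha(b_s|\nu)\\
&\geq\frac{s(1-s)}{2}~\Da_\varsigma\big(\wh\BB(x,\point),\BB(x,\point)\big)^2-(1-s)\,h(x)-s\int\wh\BB(x,dy)\,\ell(y).
\end{align*}

\emph{Conclusion.} Integrate this inequality against $\wh\mu$. By (\ref{mass}) and $\wh\mu\wh\BB=\wh\nu$,
$$
\int\wh\mu(dx)~\Da_\varsigma\big(\wh\BB(x,\point),\BB(x,\point)\big)^2
\leq\frac{2}{s}~\Ha(\wh\mu|\mu)+\frac{2}{1-s}~\Ha(\wh\nu|\nu).
$$
Taking the infimum over $s\in(0,1)$ gives (\ref{kernel}).
\end{proof}

\subsection{A coupling theorem}

The source in (\ref{kernel-one}) is arbitrary, so the two marginals can be replaced one after the other. Each replacement moves a single coordinate, and nothing is lost in the constant.

\begin{theo}\label{theo-coupling}
Let $\mu$ be $\sigma$-log-concave and let $\nu$ be $\varsigma$-log-concave. For any $\wh\mu,\wh\nu\in\Pa_2$ and $\chi\in\RR^{d\times d}$, there are random variables $(X,Y)\sim\Pi_\chi(\mu,\nu)$ and $(\wh X,\wh Y)\sim\Pi_\chi(\wh\mu,\wh\nu)$ on a common probability space such that
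\begin{equation}\label{coupling}
\EE\big[\Vert\wh X-X\Vert_\sigma^2\big]\leq2\,\Ha(\wh\mu|\mu)
\quad\text{and}\quad
\EE\big[\Vert\wh Y-Y\Vert_\varsigma^2\big]\leq2\,\Ha(\wh\nu|\nu).
\end{equation}
Consequently,
\begin{equation}\label{plan}
\Da_2\big(\Pi_\chi(\wh\mu,\wh\nu),\Pi_\chi(\mu,\nu)\big)^2
\leq2\,\Vert\sigma\Vert_2\,\Ha(\wh\mu|\mu)+2\,\Vert\varsigma\Vert_2\,\Ha(\wh\nu|\nu).
\end{equation}
\end{theo}

\begin{proof}
Draw $X$ from $\mu$. Given $X$, couple the transitions of $\Pi_\chi(\mu,\nu)$ and $\Pi_\chi(\mu,\wh\nu)$ optimally for $\Da_\varsigma$. This produces a triple $(X,Y,\wh Y)$ with
$$
(X,Y)\sim\Pi_\chi(\mu,\nu)\quad\text{and}\quad(X,\wh Y)\sim\Pi_\chi(\mu,\wh\nu).
$$
The second bound in (\ref{coupling}) follows from (\ref{kernel-one}) if $\Ha(\wh\nu|\nu)$ is finite, and is trivial otherwise.

Apply the same construction to the reversed bridges $\Pi_{\chi'}(\wh\nu,\mu)$ and $\Pi_{\chi'}(\wh\nu,\wh\mu)$. Their common source is $\wh\nu$, and the target $\mu$ is $\sigma$-log-concave. We obtain a triple $(\wh Y,X,\wh X)$ with
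$$
(X,\wh Y)\sim\Pi_\chi(\mu,\wh\nu)\quad\text{and}\quad(\wh X,\wh Y)\sim\Pi_\chi(\wh\mu,\wh\nu),
$$
for which the first bound in (\ref{coupling}) holds. The pair $(X,\wh Y)$ has the same law in both triples. We glue them by making $Y$ and $\wh X$ conditionally independent given this pair. Finally, (\ref{plan}) follows from (\ref{coupling}) and (\ref{norms}).
\end{proof}

\section{Stability of Mixture Bridges}\label{sec:mix}

Let $(\UU,\rho_\UU)$ and $(\VV,\rho_\VV)$ be Polish metric spaces of labels, and let $\pi(d(u,v))=\imath(du)J(u,dv)$ be any coupling of two probability measures $\imath$ and $\jmath$ on them. Let $P$ and $Q$ be Markov transitions from $\UU$ and $\VV$ into $\RR^d$, with values in $\Pa_2$. We set
$$
\PP(d(u,x)):=\imath(du)\,P(u,dx),\qquad
\QQ(d(v,y)):=\jmath(dv)\,Q(v,dy),\qquad
\Pi_{u,v}:=\Pi_\chi\big(P(u,\point),Q(v,\point)\big).
$$
The labelled bridge and the marginal bridge of \cite[Section 3]{djz} are
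\begin{equation}\label{def-mix}
(\PP\times\MM)(d(u,x,v,y)):=\pi(d(u,v))~\Pi_{u,v}(d(x,y))
\quad\text{and}\quad
p\times M:=\int\pi(d(u,v))~\Pi_{u,v}.
\end{equation}
The hatted objects are defined in the same way from Markov transitions $\wh P$ and $\wh Q$ with values in $\Pa_2$. They use the same $\pi$, except in Sections~\ref{sec:weights} and \ref{sec:em}.

\subsection{Log-concave components}

Our only hypothesis bears on the exact components.
\begin{itemize}
\item[(\textbf{A1})] There exists $\Cu<\infty$ such that all the measures $P(u,\point)$ and $Q(v,\point)$ are $(\Cu I)$-log-concave.
\end{itemize}
For Gaussian components, this says that the covariance matrices have spectral norm at most $\Cu$.

\begin{theo}\label{theo-main}
Assume (A1). For every $d\geq1$, every $\chi\in\RR^{d\times d}$, every $\pi\in\Ca(\imath,\jmath)$ and all estimated components $\wh P,\wh Q$,
\begin{equation}\label{main}
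\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2\leq2\,\Cu\left(\Ha(\wh\PP|\PP)+\Ha(\wh\QQ|\QQ)\right).
\end{equation}
The same bound holds for $\Da_2(\wh p\times\wh M,p\times M)^2$. For every $(d,\chi,\pi)$ there are components for which both sides of (\ref{main}) are equal, positive and finite.
\end{theo}

\begin{proof}
Give both bridges the same labels $(u,v)\sim\pi$, and couple $\wh\Pi_{u,v}$ and $\Pi_{u,v}$ optimally. This shows that
\begin{equation}\label{labels}
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2\leq\int\pi(d(u,v))~\Da_2\big(\wh\Pi_{u,v},\Pi_{u,v}\big)^2 .
\end{equation}
By (\ref{plan}), the right-hand side is at most
$$
2\,\Cu\left(\int\imath(du)~\Ha\big(\wh P(u,\point)|P(u,\point)\big)+\int\jmath(dv)~\Ha\big(\wh Q(v,\point)|Q(v,\point)\big)\right).
$$
The chain rule identifies the two integrals with $\Ha(\wh\PP|\PP)$ and $\Ha(\wh\QQ|\QQ)$. Dropping the labels is a $1$-Lipschitz map, which gives the second assertion.

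For the last one, take Gaussian components with bounded means and covariance $\Cu I$. Let $\wh P$ and $\wh Q$ be their translates by two fixed nonzero vectors $z_1$ and $z_2$. The right-hand side of (\ref{main}) equals $\Vert z_1\Vert_2^2+\Vert z_2\Vert_2^2$. This is also the squared distance between the means of $(x,y)$ under the two bridges, so it is a lower bound for the left-hand side.
\end{proof}

We make three comments on this result.
\begin{itemize}
\item The left-hand side of (\ref{main}) is at least $\Da_2(\wh\PP,\PP)^2+\Da_2(\wh\QQ,\QQ)^2$. Thus the whole bridge obeys the bound that Talagrand's inequality gives for its two marginals.
\item The exact and the estimated components can exchange roles. If the estimates satisfy (A1), for instance because a Gaussian model has been fitted, then the squared error is at most $2\Cu\,(\Ha(\PP|\wh\PP)+\Ha(\QQ|\wh\QQ))$ for arbitrary exact components in $\Pa_2$. Misspecified models are therefore covered.
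\item The proof does not change if $\chi$ depends measurably on the labels $(u,v)$.
\end{itemize}

\subsection{Gaussian components}

We now take $P(u,\point)=\nu_{m_u,\sigma_u}$ and $Q(v,\point)=\nu_{n_v,\varsigma_v}$ with $\sigma_u,\varsigma_v\in\Sa_d^+$. The estimates are Gaussian, with parameters $(\wh m_u,\wh\sigma_u)$ and $(\wh n_v,\wh\varsigma_v)$ in $\RR^d\times\Sa_d^0$. We set
$$
\Delta_{m,k}:=\int\imath(du)~\Vert\wh m_u-m_u\Vert_2^k,
\qquad
\Delta_{\sigma,k}:=\int\imath(du)~\Vert\wh\sigma_u-\sigma_u\Vert_2^k,
$$
and we define $\Delta_{n,k}$ and $\Delta_{\varsigma,k}$ in the same way with $\jmath$.

The relative entropy is large when an estimated covariance is nearly singular. Because (\ref{coupling}) controls the two coordinates separately, each entropy can be truncated. For $\sigma\in\Sa_d^+$ and $\wh\sigma\in\Sa_d^0$, let
\begin{equation}\label{def-e}
\mathbf{e}(\wh\sigma|\sigma):=\min\left\{\tr(\delta)-\log\det(I+\delta),~6d\,\Vert\delta\Vert_2^2\right\}
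\quad\text{with}\quad
\delta=\delta(\wh\sigma|\sigma):=\sigma^{-1/2}(\wh\sigma-\sigma)\,\sigma^{-1/2}.
\end{equation}

\begin{theo}\label{theo-gauss}
For all Gaussian components and estimates as above, and all $d$, $\chi$ and $\pi$,
\begin{equation}\label{gauss}
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2\leq\Delta_{m,2}+\Delta_{n,2}
+\int\imath(du)\,\Vert\sigma_u\Vert_2\,\mathbf{e}(\wh\sigma_u|\sigma_u)
+\int\jmath(dv)\,\Vert\varsigma_v\Vert_2\,\mathbf{e}(\wh\varsigma_v|\varsigma_v).
\end{equation}
If the spectra of almost all $\sigma_u$ and $\varsigma_v$ lie in $[\Cl,\Cu]$, then (\ref{new}) holds. In addition, $\mathbf{e}(\wh\sigma|\sigma)\leq\Vert\delta(\wh\sigma|\sigma)\Vert_F^2$ whenever $\wh\sigma\geq\sigma/2$.
\end{theo}

\begin{proof}
Fix a pair of labels and omit it from the notation. Apply Theorem~\ref{theo-coupling} to the four centred Gaussian measures. If $\delta_1,\dots,\delta_d$ are the eigenvalues of $\delta$, we get
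$$
\EE\big[\Vert\wh X-X\Vert_\sigma^2\big]\leq2\,\Ha(\nu_{0,\wh\sigma}|\nu_{0,\sigma})
=\tr(\delta)-\log\det(I+\delta)=\sum_{1\leq i\leq d}c(\delta_i)\,\delta_i^2,
$$
where
$$
c(z):=\frac{z-\log(1+z)}{z^2}=\int_0^1\frac{t\,dt}{1+tz}.
$$
The function $c$ is decreasing, with $c(-1/2)<1$ and $c(-0.99)<4$. The first of these values proves the last assertion of the theorem. The second shows that $\EE[\Vert\wh X-X\Vert_\sigma^2]\leq4d\,\Vert\delta\Vert_2^2$ when $\Vert\delta\Vert_2\leq0.99$. When $\Vert\delta\Vert_2>0.99$, Minkowski's inequality gives
$$
\EE\big[\Vert\wh X-X\Vert_\sigma^2\big]\leq d\left(1+\sqrt{1+\Vert\delta\Vert_2}\right)^2\leq6d\,\Vert\delta\Vert_2^2,
$$
because $(1+\sqrt{1+z})^2/z^2$ is decreasing on $(0,\infty)$ and is smaller than $6$ at $z=0.99$. Hence $\EE[\Vert\wh X-X\Vert_\sigma^2]\leq\mathbf{e}(\wh\sigma|\sigma)$ in all cases. The same argument applies to $\wh Y-Y$.

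Adding the means to the four centred variables yields a coupling of $\wh\Pi_{u,v}$ and $\Pi_{u,v}$. By (\ref{norms}),
\begin{equation}\label{gauss-pair}
\Da_2\big(\wh\Pi_{u,v},\Pi_{u,v}\big)^2\leq\Vert\wh m_u-m_u\Vert_2^2+\Vert\wh n_v-n_v\Vert_2^2
+\Vert\sigma_u\Vert_2\,\mathbf{e}(\wh\sigma_u|\sigma_u)+\Vert\varsigma_v\Vert_2\,\mathbf{e}(\wh\varsigma_v|\varsigma_v).
\end{equation}
Inserting this in (\ref{labels}) proves (\ref{gauss}). The bound (\ref{new}) follows because $\Vert\delta(\wh\sigma|\sigma)\Vert_2\leq\Cl^{-1}\Vert\wh\sigma-\sigma\Vert_2$ when $\sigma\geq\Cl I$.
\end{proof}

\subsection{Estimated weights}\label{sec:weights}

Suppose that $\UU$ and $\VV$ are finite, that $\pi$ charges every pair of labels, and that the exact components are Gaussian and satisfy (A1). The plug-in bridge now uses an arbitrary probability measure $\wh\pi$ on $\UU\times\VV$ in place of $\pi$. We do not need the Lipschitz conditions of \cite[Corollary 4.3]{djz}, which are verified there for common covariances. Set
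\begin{gather*}
\Ea:=\sum_{u,v}\wh\pi(u,v)~\Da_2\big(\wh\Pi_{u,v},\Pi_{u,v}\big)^2,
\qquad
\omega:=\min_{u,v,\overline u,\overline v}\big(\Pi_{u,v}\wedge\Pi_{\overline u,\overline v}\big)(\RR^{2d}),\\
R^2:=\max_{u,\overline u}\left\{\rho_\UU(u,\overline u)^2+2\Cu\,\Ha\big(P(\overline u,\point)|P(u,\point)\big)\right\}
+\max_{v,\overline v}\left\{\rho_\VV(v,\overline v)^2+2\Cu\,\Ha\big(Q(\overline v,\point)|Q(v,\point)\big)\right\}.
\end{gather*}
The term $\Ea$ is controlled by (\ref{plan}) or (\ref{gauss-pair}). The number $R$ is finite and does not depend on $\chi$. The overlap $\omega$ is positive, since the component bridges have positive densities. The next result is proved in Section~\ref{app:weights}.

\begin{prop}\label{prop-weights}
In this setting,
\begin{align}
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2&\leq2\,\Ea+R^2\,\Vert\wh\pi-\pi\Vert_1,\label{weights-1}\\
\Da_2\big(\wh p\times\wh M,p\times M\big)^2&\leq2\,\Ea+\frac{24\,\Cu}{\omega}\sum_{u,v}\frac{(\wh\pi(u,v)-\pi(u,v))^2}{\pi(u,v)}.\label{weights-2}
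\end{align}
\end{prop}

\subsection{Optimality}

Translations give equality in (\ref{main}). The following proposition shows that the relative entropy is also the right measure of an error on a covariance. Its proof is in Section~\ref{app:sharp}.

\begin{prop}\label{prop-sharp}
Let $\mu=\nu_{0,r^2I}$, $\nu=\nu_{0,I}$ and $\wh\nu=\nu_{0,\wh\varsigma}$, with $r>0$ and $\wh\varsigma\in\Sa_d^+$. Put $a:=\det(\wh\varsigma)^{1/(2d)}$. Then
\begin{equation}\label{sharp}
\frac{r^2}{1+r^2}\Big(2\,\Ha(\wh\nu|\nu)-2d\,(a-1-\log a)\Big)
\leq\sup_{\chi\in\Sa_d^+}\Da_2\big(\Pi_\chi(\mu,\wh\nu),\Pi_\chi(\mu,\nu)\big)^2\leq2\,\Ha(\wh\nu|\nu).
\end{equation}
\end{prop}

Enlarge a given matrix $\wh\varsigma$ by an identity block. The entropy is unchanged, while $d(a-1-\log a)=O(1/d)$. So, for every such perturbation, the supremum of the squared error over $(d,r,\chi)$ is exactly $2\,\Ha(\wh\nu|\nu)$.

Next take $r=1$ and $\wh\varsigma=\mathrm{diag}(4^{-d},1,\dots,1)$. Then $a=1/2$, and the lower bound in (\ref{sharp}) exceeds $(d-1)/2$, although $\Vert\wh\varsigma-I\Vert_F\leq1$ and $\Da_2(\wh\nu,\nu)\leq1$. Hence the error of the bridge admits no bound in terms of the Frobenius or Wasserstein errors of the marginals that is uniform in $d$ and $\chi$, even for standard Gaussian exact marginals.

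Finally, log-concavity cannot be dropped from (\ref{kernel-one}) if its constant is to be kept. We prove this in Section~\ref{app:converse}.

\begin{prop}\label{prop-converse}
Let $\eta(dy)=e^{-V(y)}dy$ be a probability measure on $\RR^{d-1}$ with a finite second moment, where $V$ has bounded continuous second derivatives. Let $\nu:=\eta\otimes\nu_{0,1}$. Then (\ref{kernel-one}) holds with $\varsigma=I$ for all $\mu,\wh\nu\in\Pa_2$ and all $\chi\in\RR^{d\times d}$ if and only if $\nabla^2V\geq I$.
\end{prop}

\section{Finite-Sample Convergence}\label{sec:rates}

We revisit the two bridge estimators of \cite[Sections 6.1 and 6.2]{djz}.

\subsection{Gaussian mixtures}\label{sec:em}

We keep the setting of Section~\ref{sec:weights}, with Gaussian estimates, $\pi=\imath\otimes\jmath$ and $\wh\pi=\wh\imath\otimes\wh\jmath$. Write $\underline\pi:=\min_{u,v}\pi(u,v)$.

\begin{cor}\label{cor-em}
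Suppose that, for all $u$ and $v$, each of the numbers
\begin{equation}\label{em-hyp}
\Vert\wh\imath-\imath\Vert_1,\quad\Vert\wh\jmath-\jmath\Vert_1,\quad
\Vert\wh m_u-m_u\Vert_{\sigma_u},\quad\Vert\wh n_v-n_v\Vert_{\varsigma_v},\quad
\Vert\delta(\wh\sigma_u|\sigma_u)\Vert_2,\quad\Vert\delta(\wh\varsigma_v|\varsigma_v)\Vert_2
\end{equation}
is at most $\varepsilon$. Then, for every $\chi$,
\begin{align}
\Da_2\big(\wh\PP\times\wh\MM,\PP\times\MM\big)^2&\leq28\,\Cu\,d\,\varepsilon^2+2R^2\varepsilon,\label{em-1}\\
\Da_2\big(\wh p\times\wh M,p\times M\big)^2&\leq\Cu\left(28\,d+\frac{96}{\omega\,\underline\pi}\right)\varepsilon^2 .\label{em-2}
\end{align}
\end{cor}

\begin{proof}
By (\ref{norms}) and (\ref{gauss-pair}), $\Ea\leq2\Cu(1+6d)\varepsilon^2\leq14\,\Cu\,d\,\varepsilon^2$. Moreover $\Vert\wh\pi-\pi\Vert_1\leq2\varepsilon$, so the sum in (\ref{weights-2}) is at most $4\varepsilon^2/\underline\pi$. It remains to apply Proposition~\ref{prop-weights}.
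\end{proof}

Consider the EM estimates under the assumptions of \cite[Corollary 6.1]{djz}, which include common covariances, separated means and a good initialization. The proof of that corollary records the following consequence of \cite[Theorem 8]{bing}. With probability at least $1-10/N$, and after relabelling, the numbers (\ref{em-hyp}) are at most a constant multiple of $(d\log N/N)^{1/2}$. On this event, (\ref{em-1}) gives the rate of \cite{djz} uniformly in $\chi$, and (\ref{em-2}) gives the rate $d^2\log N/N$ for the bridge between the mixtures themselves.

\begin{rmk}
The term of order $\varepsilon$ cannot be removed from (\ref{em-1}), since any coupling must change the label $u$ with probability at least $\Vert\wh\imath-\imath\Vert_1/2$. The constant in (\ref{em-2}) is not uniform in $\chi$, and $\omega$ can be very small for well separated components. The right-hand side of (\ref{em-1}) also bounds the error of $\wh p\times\wh M$, and it may then be the better estimate for moderate $N$.
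\end{rmk}

\subsection{The empirical Gaussian bridge}

Let $(\wh m,\wh\sigma)$ be the sample mean and the unbiased sample covariance of $N+1$ independent draws from $\nu_{m,\sigma}$. Define $(\wh n,\wh\varsigma)$ in the same way from $\nu_{n,\varsigma}$. The two samples may depend on each other.

\begin{cor}\label{cor-sample}
For all $\sigma,\varsigma\in\Sa_d^+$ and $N\geq d\geq1$,
$$
\EE\left[\sup_\chi\Da_2\big(\Pi_\chi(\nu_{\wh m,\wh\sigma},\nu_{\wh n,\wh\varsigma}),\Pi_\chi(\nu_{m,\sigma},\nu_{n,\varsigma})\big)^2\right]
\leq\big(\Vert\sigma\Vert_2+\Vert\varsigma\Vert_2\big)\min\left\{\frac{4d^2}{N},~\frac{d(d+5)}{2(N-d+1)}\right\}.
$$
\end{cor}

\begin{proof}
By (\ref{plan}), it is enough to bound the expected entropies. By Bartlett's decomposition \cite[Chapter 7]{anderson}, $\det(N\sigma^{-1}\wh\sigma)$ is distributed as a product of independent chi-square variables with $N,N-1,\dots,N-d+1$ degrees of freedom. With $k$ degrees of freedom, the expected logarithm of such a variable is $\log2+\Psi(k/2)\geq\log k-2/k$, where $\Psi$ is the digamma function. Since $\EE[\wh\sigma]=\sigma$, we obtain
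$$
2\,\EE\big[\Ha(\nu_{\wh m,\wh\sigma}|\nu_{m,\sigma})\big]
=\frac{d}{N+1}-\EE\big[\log\det(\sigma^{-1}\wh\sigma)\big]
\leq\frac dN+\sum_{0\leq i<d}\left(\log\frac{N}{N-i}+\frac{2}{N-i}\right).
$$
As $\log(N/(N-i))\leq i/(N-i)$, the right-hand side is at most $d(d+5)/(2(N-d+1))$. We also have $1/(N-i)\leq d/N$, and the convexity of $t\mapsto-\log(1-t)$ gives
$$
\sum_{0\leq i<d}\log\frac{N}{N-i}\leq\frac dN\sum_{0\leq i<d}\log\frac{d}{d-i}=\frac dN\,\log\frac{d^d}{d!}\leq\frac{d^2}{N}.
$$
So the same quantity is at most $(d+3d^2)/N\leq4d^2/N$. The target is handled identically.
\end{proof}

\appendix

\section{Proofs of Technical Results}

\subsection{Proof of Proposition~\ref{prop-weights}}\label{app:weights}

Write $i$ and $j$ for pairs of labels. We pass through the bridge with weights $\wh\pi$ and exact components. By (\ref{labels}), its distance to the plug-in bridge is at most $\Ea^{1/2}$, with or without the labels.

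To compare it with the exact labelled bridge, couple $\wh\pi$ and $\pi$ so that the labels differ with probability $\Vert\wh\pi-\pi\Vert_1/2$. If the labels agree, the cost is zero. If they differ, (\ref{plan}) provides a coupling of cost at most $R^2$. The triangle inequality now gives (\ref{weights-1}).

For (\ref{weights-2}), set $\eta:=\sum_i\pi(i)\Pi_i$ and $\wh\eta:=\sum_i\wh\pi(i)\Pi_i$. We use the following theorem of Liu \cite{liu}. If a probability measure $\eta$ with a smooth positive density satisfies the Poincar\'e inequality $\Var_\eta(\phi)\leq C_P\int\Vert\nabla\phi\Vert_2^2\,d\eta$, then
$$
\Da_2(\wh\eta,\eta)^2\leq2\,C_P~\Var_\eta(d\wh\eta/d\eta).
$$
We bound $C_P$ by a standard overlap argument, in the spirit of \cite{mr}. Put $\phi_i:=\int\phi\,d\Pi_i$. Integrating the inequality $(\phi_i-\phi_j)^2\leq2(\phi-\phi_i)^2+2(\phi-\phi_j)^2$ against $\Pi_i\wedge\Pi_j$ yields
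$$
\omega\,(\phi_i-\phi_j)^2\leq2\,\Var_{\Pi_i}(\phi)+2\,\Var_{\Pi_j}(\phi).
$$
Since $\omega\leq1$, it follows that
$$
\Var_\eta(\phi)=\sum_i\pi(i)\,\Var_{\Pi_i}(\phi)+\frac12\sum_{i,j}\pi(i)\pi(j)\,(\phi_i-\phi_j)^2
\leq\frac3\omega\sum_i\pi(i)\,\Var_{\Pi_i}(\phi).
$$
Each $\Pi_i$ is Gaussian, because replacing a coupling of Gaussian marginals by the Gaussian law with the same mean and covariance does not increase (\ref{def-sb}). The diagonal blocks of its covariance are at most $\Cu I$, so the whole covariance is at most $2\Cu I$. The Gaussian Poincar\'e inequality therefore gives $C_P\leq6\Cu/\omega$. By Jensen's inequality, $\Var_\eta(d\wh\eta/d\eta)$ is at most the sum in (\ref{weights-2}). Hence $\Da_2(\wh\eta,\eta)^2$ is at most $12\Cu/\omega$ times that sum, and the triangle inequality gives (\ref{weights-2}).
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop-sharp}}\label{app:sharp}

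The upper bound is (\ref{plan}). For the lower bound we let $\chi$ degenerate anisotropically, as Carlier, Galichon and Santambrogio \cite{cgs} do to pass from Brenier's map to Knothe's map.

We first choose an orthonormal basis in which the lower triangular Cholesky factor $L$ of $\wh\varsigma$ has all its diagonal entries equal to $a$. This is the geometric mean decomposition of \cite{jhl}. To construct it, note that $a^2$ lies between the extreme eigenvalues of $\wh\varsigma$, so that $e_1'\wh\varsigma e_1=a^2$ for some unit vector $e_1$. The Schur complement on $e_1^\perp$ has determinant $a^{2(d-1)}$, and one continues by induction. This change of basis preserves $\mu$, $\nu$ and $\Sa_d^+$, and we have
\begin{equation}\label{chol}
\Vert L-I\Vert_F^2=\tr(\wh\varsigma)+d-2da=2\,\Ha(\wh\nu|\nu)-2d\,(a-1-\log a).
\end{equation}

Take $\chi=\mathrm{diag}(t^d,t^{d-1},\dots,t)$ with $t\to\infty$, and let $\xi$ and $G$ be independent standard Gaussian vectors. By the Gaussian bridge formula of \cite{adm}, recalled in \cite[Section 4.1]{djz}, $\Pi_\chi(\mu,\wh\nu)$ is the law of $(r\xi,A\xi+\kappa^{1/2}G)$, where
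$$
\kappa\in\Sa_d^+,\qquad A=r\,\kappa\chi,\qquad AA'+\kappa=\wh\varsigma .
$$
The last identity shows that $A$ stays bounded, so $\kappa=r^{-1}A\chi^{-1}\to0$. The diagonal of $A$ is positive, and the symmetry of $\kappa$ gives $A_{ij}=t^{i-j}A_{ji}\to0$ for $i<j$. Every limit point of $A$ is thus a lower triangular factor of $\wh\varsigma$ with a nonnegative diagonal. Hence $A\to L$, and $\Pi_\chi(\mu,\wh\nu)$ converges in $\Da_2$ to the law of $(r\xi,L\xi)$. In the same way, $\Pi_\chi(\mu,\nu)$ converges to the law of $(r\xi,\xi)$.

Any coupling of the two limits has the form $((r\xi,L\xi),(r\overline\xi,\overline\xi))$, with $\xi$ and $\overline\xi$ standard Gaussian. By the triangle and Cauchy--Schwarz inequalities,
$$
\Vert L-I\Vert_F^2=\EE\big[\Vert L\xi-\xi\Vert_2^2\big]
\leq(1+r^{-2})~\EE\big[\Vert L\xi-\overline\xi\Vert_2^2+r^2\Vert\xi-\overline\xi\Vert_2^2\big].
$$
Minimizing over the couplings and using (\ref{chol}) proves the lower bound.
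\hfill$\square$

\subsection{Proof of Proposition~\ref{prop-converse}}\label{app:converse}

Sufficiency is Theorem~\ref{theo-kernel}. For necessity, fix a unit vector $e\in\RR^{d-1}$, a smooth compactly supported function $\phi$ on $\RR^{d-1}$, and numbers $K,\epsilon>0$. For $w=(y,z)\in\RR^{d-1}\times\RR$, set
$$
Aw:=y-\frac zK\,e,\qquad\theta:=(e,K),\qquad S(w):=w+\epsilon\,\phi(Aw)\,\theta .
$$
Since $A\theta=0$, the map $S$ translates each line parallel to $\theta$ along itself. It is a bijection, it preserves Lebesgue measure, and $AS(w)=Aw$. Let $W=(Y,Z)$ have law $\nu$, and let $\wh\nu$ be the law of $S(W)$. With $U(w):=V(y)+z^2/2$, Taylor's formula gives, as $\epsilon\to0$,
\begin{equation}\label{shear-H}
2\,\Ha(\wh\nu|\nu)=2\,\EE\big[U(S(W))-U(W)\big]
=\epsilon^2\,\EE\Big[\phi(AW)^2\big(e'\nabla^2V(Y)e+K^2\big)\Big]+o(\epsilon^2).
\end{equation}
The first order term vanishes, as one sees by integrating along the lines parallel to $\theta$.

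Take $\mu=\nu$ and $\chi=tA'A$ with $t>0$, and let $(X,W)\sim\Pi_\chi(\nu,\nu)$. Applying $S$ to the second coordinate maps $\Ca(\nu,\nu)$ bijectively onto $\Ca(\nu,\wh\nu)$ and preserves the functional (\ref{def-sb}). So $\wh\BB(x,\point)$ is the image of $\BB(x,\point)$ under $S$. Comparing their means, we find
\begin{equation}\label{shear-D}
\int\mu(dx)~\Da_2\big(\wh\BB(x,\point),\BB(x,\point)\big)^2\geq\epsilon^2(1+K^2)~\EE\Big[\EE[\phi(AW)\,|\,X]^2\Big].
\end{equation}

The law of $(X,W)$ minimizes $\Ha(\Gamma|\nu\otimes\nu)+(t/2)\int\Vert Aw-Ax\Vert_2^2\,d\Gamma$ over $\Ca(\nu,\nu)$. For a finite partition of $\RR^d$, consider the coupling that picks a cell according to $\nu$ and draws both coordinates independently from $\nu$ conditioned on that cell. Its entropy is finite, and its quadratic cost can be made arbitrarily small by the choice of the partition. Therefore $\EE[\Vert AW-AX\Vert_2^2]\to0$ as $t\to\infty$. Since $\phi$ is Lipschitz and bounded, the expectation in (\ref{shear-D}) converges to $\EE[\phi(AW)^2]$.

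Now insert (\ref{shear-H}) and (\ref{shear-D}) in (\ref{kernel-one}), and let $t\to\infty$ and then $\epsilon\to0$. The terms in $K^2$ cancel, and we obtain
$$
\EE\Big[\phi(Y-Ze/K)^2\,\big(e'\nabla^2V(Y)e-1\big)\Big]\geq0 .
$$
Letting $K\to\infty$ replaces $\phi(Y-Ze/K)$ by $\phi(Y)$. As $\phi$ and $e$ are arbitrary, $\nabla^2V\geq I$.
\hfill$\square$

\end{document}
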